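# Provisioning Virtual Private Networks under Peak Bounds and Low-Rank Traffic Constraints

Claude

*Autonomous unpublished manuscript*

We consider capacity reservation for a Virtual Private Network (VPN) on an undirected, uncapacitated network with linear costs. Each terminal pair must be given a single path, and the traffic is only known to lie in a polyhedron. Suppose that each demand ranges between zero and an arbitrary peak value, and that the remaining linear constraints, whatever their number and signs, have rank at most $m$, where $m\ge2$. We give a compact mixed-integer formulation with integrality gap $O(\log m)$, and a randomized polynomial-time rounding method with this expected ratio. The bound does not depend on the size of the network, the number of terminals, or the magnitude of the data. The previous general bound was logarithmic in the number of terminals. When the constraint matrix has 0–1 entries, the classical formulation obtained by duality already has gap $O(\log m)$. Instances with nonnegative real coefficients show that both formulations can have gap $\Omega(\log m)$.

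**Keywords:** virtual private networks; network design; traffic uncertainty; robust optimization; integrality gap; approximation algorithms

## 1. INTRODUCTION

A provider who sets up a VPN has to fix routes and reserve capacity before the traffic is known. Two kinds of information are usually available. There is a peak value for each terminal pair, and there are limits on a few aggregates, such as the total traffic or the traffic exchanged between regions. The peak values are many, while the aggregates are few. In this article we show that only the aggregates govern the worst-case quality of the linear relaxation.

The public network is a connected undirected graph $G=(V,E)$ with a per-unit cost $c_e\ge0$ on each edge. Let $Q\subseteq V$ be the set of terminals and $S$ a set of terminal pairs, with pair $j$ joining $s_j$ to $t_j$. The demand vector belongs to a nonempty polytope

$$U=\{d\in\mathbb R^S:\ 0\le d\le u,\ Ad\le b\}. \tag{1}$$

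The data are rational, and $A$ and $b$ may have entries of any sign. We call $Ad\le b$ the *coupling constraints* and put $m=\max\{2,\operatorname{rank}A\}$. One path has to be selected for each pair. Each edge must receive enough capacity for every $d\in U$, and the total reservation cost is to be minimized. This is the polyhedral model of Ben-Ameur and Kerivin [5] with unsplittable traffic.

Altın et al. [1] used duality to obtain compact formulations for the hose model and for the budgeted model of Bertsimas and Sim [6]. Their branch-and-price algorithm was particularly effective on the budgeted model. They pointed out that almost all the constraints of that model are bounds on single demands. This suggests asking whether such bounds come for free, and what each further constraint costs. The known results can be summarized as follows:

- The symmetric hose model has an optimal tree solution [13], and the asymmetric one has a constant-factor approximation [14].
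- With unit peak values and one bound on the total traffic, the problem is multicommodity rent-or-buy, which has constant-factor approximations [9, 17].
- For an arbitrary polyhedron, the tree embeddings of [8] give an $O(\log|Q|)$ guarantee. The observation is due to A. Gupta (see [12]). Under a standard complexity assumption, no constant guarantee is possible in general [19].
- Lower bounds based on dynamic routing, and hence cut-set bounds, can be off by a factor $\Omega(\log|V|)$ even with a single coupling constraint [12].
- For related cost structures, Barman et al. [3] obtain guarantees independent of the network size for two special families of coverage costs. Gholami and Hajiaghayi [10] obtain a guarantee logarithmic in the number of pairs for nonuniform buy-at-bulk.

To the best of our knowledge, no guarantee for (1) was known that is sublinear in $m$ and independent of the size of the instance.

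We prove that a compact formulation has integrality gap $O(\log m)$ for every polytope (1), and that its relaxation can be rounded in randomized polynomial time (cf. Proposition 2). For 0–1 matrices this is the formulation obtained by plain duality. For other matrices we add one valid inequality per edge. The order $\log m$ cannot be improved for either formulation over general matrices (cf. Proposition 3). Since $m=O(|Q|^2)$, the result contains the $O(\log|Q|)$ bound. It gives a constant for every fixed rank.

The article proceeds as follows. Section 2 presents the formulations and the two bounds. Section 3 describes the rounding method, which relies on a tree constructed in Section 4. Section 5 contains some concluding remarks.

## 2. VPN PROVISIONING MODELS

### 2.1. A Compact Formulation

For $y\in\mathbb R^S_+$ let $N(y)=\max_{d\in U}d\cdot y$, and for $J\subseteq S$ let $f(J)=N(\mathbf 1_J)$. Both functions are monotone and subadditive. An edge used by the pairs in $J$ needs capacity $f(J)$.

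Let $a_j$ be column $j$ of $A$, and let $y^j_e$ be the flow of pair $j$ on $e$, summed over both directions. Dualizing the condition $x_e\ge N(y_e)$ as in [1] gives

$$\min\ \sum_{e\in E}c_ex_e \tag{2}$$

$$\text{s.t.}\quad y^j\text{ is a unit flow from }s_j\text{ to }t_j\qquad\forall j\in S \tag{3}$$

$$b\cdot\lambda_e+\sum_{j\in S}u_j\pi^j_e\le x_e\qquad\forall e\in E \tag{4}$$

$$a_j\cdot\lambda_e+\pi^j_e\ge y^j_e,\qquad\lambda_e\ge0,\quad\pi^j_e\ge0\qquad\forall e\in E,\ \forall j\in S, \tag{5}$$

with binary arc flows. We write OPT for the optimal value and LP for the value of the linear relaxation.

Put $z^+=\max\{z,0\}$. For $\lambda\ge0$ define $p(\lambda)=b\cdot\lambda+\sum_ju_j(-a_j\cdot\lambda)^+$. Eliminating the $\pi$ variables yields

$$N(y)=\min_{\lambda\ge0}\Big\{p(\lambda)+\sum_ju_j\big(y_j-(a_j\cdot\lambda)^+\big)^+\Big\}. \tag{6}$$

Multiplying $Ad\le b$ by $\lambda$ gives, for every $d\in U$,

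$$p(\lambda)\ge\sum_jd_j(a_j\cdot\lambda)^++\sum_j(u_j-d_j)(-a_j\cdot\lambda)^+\ge0. \tag{7}$$

### 2.2. Prices and Valid Inequalities

The *price* of pair $j$ is

$$p_j=\min\{p(\lambda):\lambda\ge0,\ a_j\cdot\lambda\ge1\},$$

with $p_j=\infty$ if no such $\lambda$ exists. It is computed by linear programming. If $p_j=0$, then (7) shows that $d_j=0$ throughout $U$. Otherwise, by homogeneity,

$$(a_j\cdot\lambda)^+\le p(\lambda)/p_j\qquad\forall\lambda\ge0. \tag{8}$$

Fix any $d^0\in U$. Call pair $j$ *direct* if $p_j\in\{0,\infty\}$ or $d^0_j\ge u_j/2$. Routing all direct pairs on shortest paths costs at most $3\,\mathrm{LP}$. Indeed, pairs of price zero cost nothing. The sum of $u_jy_j$ over the pairs of infinite price is at most $N(y)$, by (6). The same sum over the pairs with $d^0_j\ge u_j/2$ is at most $2N(y)$.

Let $q=12m$. Divide the pairs that are not direct into *classes*

$$J_k=\{j:\ q^k\le p_j<q^{k+1}\},\qquad k\in\mathbb Z.$$

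We write $y|_J$ for the vector $y$ with its entries outside $J$ set to zero.

**Proposition 1.**

(i) *Every $d\in U$ satisfies $\sum_jd_j/p_j\le3m$, where the sum is over the pairs that are not direct. In particular, $f(J_k)\le3mq^{k+1}$.*

(ii) *Every $y\in\{0,1\}^S$ satisfies $\sum_kN(y|_{J_k})\le5N(y)$.*

(iii) *If $A$ is a 0–1 matrix, the inequality in (ii) holds for every $y\ge0$.*

**Proof.** (i) All sums in this part are over pairs that are not direct. These pairs satisfy $d_j\le u_j\le2(u_j-d^0_j)$. Applying (7) at $d$ for the positive parts and at $d^0$ for the negative parts gives

$$\sum_jd_j\,|a_j\cdot\lambda|\le3p(\lambda)\qquad\forall\lambda\ge0.$$

For each such pair choose $\lambda^j\ge0$ with $p(\lambda^j)=1$ and $a_j\cdot\lambda^j\ge1/p_j$. The vectors $A^{\mathsf T}\lambda^j$ span a space of dimension at most $m$. Select among them a basis of maximum volume, indexed by $I$; this is the barycentric spanner of [2]. By Cramer's rule, each $A^{\mathsf T}\lambda^j$ is a combination of the basis with coefficients in $[-1,1]$. Hence $1/p_j\le\sum_{i\in I}|a_j\cdot\lambda^i|$. Multiply by $d_j$ and sum over $j$.

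(ii) Let $y=\mathbf 1_J$. We may assume that $f^*=f(J)$ is positive. Let $\lambda$ attain (6), so that $p(\lambda)\le f^*$. By (8), a pair with $p_j\ge2f^*$ has $(a_j\cdot\lambda)^+\le1/2$. Thus the peak values of these pairs in $J$ sum to at most $2f^*$.

Let $k_0$ be the largest integer with $q^{k_0}<2f^*$. The classes above $k_0$ contribute at most $2f^*$ in total. Classes $k_0$ and $k_0-1$ contribute at most $f^*$ each. By (i), the lower classes contribute at most $6mq^{k_0-1}<f^*$.

(iii) In this case $U$ is closed under decreasing coordinates. So $N(y|_{J_k})$ is attained by some $d^k\in U$ supported on $J_k$. Every pair in row $i$ has $p_j\le b_i$, so a row with $b_i=0$ contains no pair of any class. If $q^{k_0}\le b_i<q^{k_0+1}$, the row contains no pair of a class above $k_0$. Each of $d^{k_0}$ and $d^{k_0-1}$ loads the row by at most $b_i$. By (i), the lower classes together load it by at most $6mq^{k_0-1}\le b_i$. Hence $\frac13\sum_kd^k\in U$. ∎

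By (ii), the inequalities

$$\sum_kN(y_e|_{J_k})\le5x_e\qquad\forall e\in E \tag{9}$$

hold for every routing along simple paths. At most $|S|$ classes are nonempty, and each term can be dualized as in (4)–(5). Adding (9) therefore gives a compact formulation with the same optimal value OPT. Let $\mathrm{LP}^+$ be the value of its relaxation, so that $\mathrm{LP}\le\mathrm{LP}^+\le\mathrm{OPT}$.

### 2.3. The Integrality Gap

Our main result is the following. It is proved in Sections 3 and 4.

**Proposition 2.** *For every undirected network with nonnegative linear costs and every nonempty polytope (1), a randomized polynomial-time algorithm finds a single-path routing of expected cost $O(\log m)\,\mathrm{LP}^+$. If $A$ is a 0–1 matrix, then $\mathrm{LP}^+=\mathrm{LP}$. For any $A$ we also have $\mathrm{OPT}=O(\log(m\rho))\,\mathrm{LP}$, where $\rho\ge1$ bounds the ratio between the prices of any two pairs that are not direct. All hidden constants are absolute.*

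The approximation ratio extends to some positive lower bounds. Suppose that some feasible $d^0$ has $d^0_j\ge u_j/2$ for every pair with a positive lower bound. The nominal demands of [1] satisfy this condition. Route these pairs on shortest paths, at cost at most $2\,\mathrm{OPT}$. Then shift their variables so that the lower bounds vanish, and apply the algorithm to the other pairs.

**Proposition 3.** *For every sufficiently large $m$ there is an instance with $A\ge0$ of rank $m$ and $\rho=O(1)$ such that $\mathrm{OPT}=\Omega(\log m)\,\mathrm{LP}^+$.*

**Proof.** We use a network like that of [12], with a different polytope. Take a regular graph on $m$ vertices, of constant degree $D\ge3$, whose Laplacian has spectral gap at least a constant $\alpha\in(0,1]$ (see [15]). Give its edges cost 1 and conductance 1. Join every vertex to a new sink by an edge of cost $\lceil\log_2m\rceil$ and conductance $1/\lceil\sqrt m\,\rceil$. Each vertex $v$ has a demand to the sink.

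Ground the sink, and let $\Psi(v,z)$ be the potential at $z$ when a unit current enters at $v$. Set $u_v=4(D+1)$ and impose

$$\sum_v\Psi(v,z)\,d_v\le1\qquad\text{for each nonsink vertex }z.$$

The matrix $\Psi$ is nonnegative and invertible. Route every demand by its electrical flow. Then twice the conductance is a sufficient capacity on each edge, so $\mathrm{LP}=O(m)$.

For a nonempty set $J$, let $\varphi$ be the potential that equals 1 on $J$, equals 0 at the sink, and is harmonic elsewhere. The currents injected at $J$ form a vector of $U$, because $\varphi\le1$ and each current is at most $D+1$. Their sum is the energy of $\varphi$. Writing $\bar\varphi$ for the mean of $\varphi$ over the nonsink vertices, we obtain

$$f(J)\ge\alpha\sum_z(\varphi(z)-\bar\varphi)^2+\tfrac12\sqrt m\,\bar\varphi^2\ge\tfrac\alpha8\min\{|J|,\sqrt m\}.$$

The prices $p_v=1/\Psi(v,v)$ thus lie in $[\alpha/8,D+1]$. For large $m$ there are at most two classes, so (9) is redundant and $\mathrm{LP}^+=\mathrm{LP}$.

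In a single-path routing, call an edge *heavy* if at least $\sqrt m$ paths use it. If there are at least $m^{2/3}$ heavy edges, the cost is $\Omega(m^{7/6})$. Otherwise, at least half of the vertices are farther than $\frac14\log_Dm$, in the regular graph, from every end of a heavy edge. The path of such a vertex uses either $\Omega(\log m)$ edges that are not heavy, or a sink edge that is not heavy. The cost is then $\Omega(m\log m)$. ∎

## 3. A ROUNDING METHOD

### 3.1. Rounding One Class

Each class is rounded separately.

**Proposition 4.** *Let $J$ be a set of pairs that are not direct and whose prices are within a factor $\rho$ of one another. Let $y$ be a fractional routing, and put $Z=\sum_ec_eN(y_e|_J)$. In randomized time polynomial in the input size and $\rho$, one can route $J$ on single paths at expected cost $O(\log(m\rho))\,Z$.*

**Proof of Proposition 2, assuming Proposition 4.** Solve the relaxation with (9), and route the direct pairs on shortest paths. Apply Proposition 4 to each class with $\rho=q$, and add up the reservations. By (9), the values $Z$ of the classes sum to at most $5\,\mathrm{LP}^+$. The statement on 0–1 matrices is Proposition 1(iii). For the last statement, apply Proposition 4 once, to all the pairs that are not direct. ∎

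The proof of Proposition 4 uses the following construction. For a vertex set $W$, let $\delta(W)$ be its cut. Let $H/M$ denote the graph $H$ with the edges of $M$ contracted.

**Proposition 5.** *Let $H$ be a connected graph with unit lengths and capacities $x\ge0$. Let $X=\sum_ex_e$ and $0<\varepsilon\le1/2$. Call an edge strong if $x_e\ge1$. In randomized time polynomial in the input size and $1/\varepsilon$, one can find an edge set $M$ and a tree $T$ with the following properties.*

*Every node of $T$ has a location in $V(H)$, and every vertex of $H$ is a leaf of $T$ located at itself. For an edge $g$ of $T$, let $W_g$ be the set of vertices of $H$ on one side of $g$. Let $|g|$ be the distance in $H/M$ between the locations of its ends. Call $g$ idle if $\delta(W_g)$ contains no strong edge. Then*

$$\mathbb E|M|\le\varepsilon X,\qquad\mathbb E\sum_{g\text{ not idle}}|g|\,x(\delta(W_g))=O(\log(1/\varepsilon))\,X.$$

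### 3.2. Proof of Proposition 4

Scale $u$ and $b$ so that the prices in $J$ lie in $[1,\rho]$. By Proposition 1(i), $f(J)\le\Lambda:=3m\rho$.

**3.2.1. Sampling a Forest.** We follow the sampling method of [14] and use two known facts. Let $\mathrm{sf}(R)$ be the minimum cost of a forest that connects each pair in $R$.

- The value $\mathrm{sf}(R)$ is at most twice the value of its undirected cut relaxation [11].
- A polynomial algorithm returns such a forest $F(R)$ of cost at most $2\,\mathrm{sf}(R)$. Moreover, there are shares $\xi_j(R)\ge0$ with $\sum_{j\in R}\xi_j(R)\le\mathrm{sf}(R)$ such that, for each $j\in R$, the distance from $s_j$ to $t_j$ in $G/F(R\setminus\{j\})$ is at most $3\xi_j(R)$ [9].

Put each $j\in J$ in $R$ independently with probability $\min\{1,u_j\}$. For an edge $e$, let $\lambda$ attain (6) at $y_e|_J$, and put $z=p(\lambda)$. By (8), $(a_j\cdot\lambda)^+\le z$ for all $j\in J$. Hence

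$$\mathbb E\max_{j\in R}y^j_e\le z+\sum_{j\in J}u_j(y^j_e-z)^+\le N(y_e|_J).$$

These maxima are feasible for the cut relaxation, so $\mathbb E\,\mathrm{sf}(R)\le2Z$.

Let $F=F(R)$, and let $r_j$ be the distance from $s_j$ to $t_j$ in $G/F$. If $u_j\ge1$, then $r_j=0$. Otherwise, by independence,

$$u_j\,\mathbb Er_j\le3u_j\,\mathbb E\,\xi_j(R\cup\{j\})=3\,\mathbb E[\xi_j(R)\mathbf 1_{j\in R}].$$

Therefore

$$\mathbb E\,c(F)\le4Z,\qquad\mathbb E\sum_{j\in J}u_jr_j\le6Z. \tag{10}$$

**3.2.2. One Tree per Pair.** A shortest path in $G/F$ may pass through many trees of $F$. We enlarge $F$ so that one tree suffices, using moat growth with budgets [4, 11]. A reduction with a similar purpose appears in [17].

In $G/F$, give each contracted tree a budget equal to its cost, and give the other nodes budget zero. Start with singleton clusters. Each cluster that has budget left raises its dual variable at unit rate, at the expense of a member with positive remaining budget. Two clusters merge when an edge between them becomes tight.

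Call two nodes *linked* if, at some moment, they lie in the same cluster and both have budget left. Add to $F$ the paths of the forest of merging edges that join linked nodes, and call the result $F'$.

A cluster without budget separates no linked pair. It is therefore never incident with exactly one added edge. At every moment, the growing clusters thus have average degree at most two in the forest of added edges. As in [11], the added edges cost at most twice the total dual value. So $c(F')\le3c(F)$.

Consider a shortest path for pair $j$ in $G/F$. Stop the process when all its nodes first lie in one cluster, or at the end if this never happens. The nodes of the path that still have budget are pairwise linked. Every other node of the path has spent its whole budget on clusters whose cuts the path crosses. By dual feasibility, those budgets sum to at most $r_j$.

Let $s'_j$ be the vertex where the path enters the first tree that still has budget. Let $t'_j$ be the vertex where it leaves the last such tree. If there is none, put $s'_j=t'_j=t_j$. Crossing any other tree costs at most its budget. Hence $s'_j$ and $t'_j$ are connected in $F'$, and there are *access paths* from $s_j$ to $s'_j$ and from $t'_j$ to $t_j$ of total cost at most $2r_j$.

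**3.2.3. Routing through the Tree.** Let $n^j_e$ count the uses of $e$ by the access paths of $j$, and put

$$\bar x_e=N(y_e|_J)+\sum_{j\in J}u_jn^j_e.$$

Let $J(W)$ be the set of pairs with exactly one of $s'_j,t'_j$ in $W$. Each of them satisfies $y^j(\delta(W))+n^j(\delta(W))\ge1$. Multiplying by $d_j$ and summing gives $f(J(W))\le\bar x(\delta(W))$.

Set $x_e=\min\{\bar x_e,\Lambda\}+\mathbf 1_{e\in F'}$, and delete the edges with $x_e<1/|E|$. We still have

$$f(J(W))\le x(\delta(W))\qquad\forall W\subseteq V. \tag{11}$$

The truncation is harmless because $f(J)\le\Lambda$. If $J(W)$ is nonempty, the cut contains an edge of $F'$, whose extra unit makes up for the deletions.

Write $c(x)=\sum_ec_ex_e$. By (10), $\mathbb E\,c(x)\le25Z$. If $c(x)=0$, route the pairs through $F'$ at no cost. Otherwise put $c_0=c(x)/(2\Lambda|E|)$. Replace each edge $e$ by a path of $\max\{1,\lceil c_e/c_0\rceil\}$ edges, each of cost $c_0$ and capacity $x_e$. This preserves (11) and at most doubles $c(x)$. The new graph has polynomial size, since $c_e\le|E|\,c(x)$.

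Apply Proposition 5 to each component, with $\varepsilon=1/\Lambda$. Realize each tree edge $g$ by a fixed path with $|g|$ edges outside $M$. Route pair $j$ along its access paths and along the tree path from $s'_j$ to $t'_j$. These two vertices are joined by strong edges, so the tree path has no idle edge.

By (11) and subadditivity, it suffices to reserve the sum of the following:

- $\Lambda$ on each edge of $M$;
- $x(\delta(W_g))$ on the edges outside $M$ of the path of each non-idle $g$;
- $u_j$ on the access paths of each pair $j$.

The expected cost is $O(\log\Lambda)Z$. Finally, shorten each walk to a simple path. A simple path between original vertices uses whole subdivided edges, so we obtain a routing in $G$ of no greater cost. ∎

## 4. CONSTRUCTION OF THE TREE

It remains to prove Proposition 5. The construction uses random orders and radii as in [7, 8], with two changes.

First, most centres are replaced by *guides* that follow paths of a flow. Vertices are grouped at a scale proportional to their distance from the guides, as in Whitney-type partitions [18]. The guides come from a stopping rule in the spirit of Jones [16]. As a result, a unit of capacity is charged a bounded number of times on average, rather than once per scale.

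Second, a small random fraction of the guides is put in $M$. This truncates the harmonic sum in the analysis of the random order.

### 4.1. Cells and Peeling

Distances $\operatorname{dist}$ and closed balls $B(v,r)$ refer to the whole of $H$. Paths and flows *in* a set $Y$ are those of the induced graph $H[Y]$. A *packing* is a family of weighted paths that respects the capacities. The *span* of a path is the distance between its ends.

Set $K=2^{11}$. The parameters $\varepsilon_0\in(0,1/2)$ and $\theta>0$ are fixed at the end. Let $L=1+\ln(1/\varepsilon_0)$, and let $\eta$ be the largest power of two with $\eta\le2^{-12}/L$. Hidden constants do not depend on $\varepsilon_0$ or $\theta$.

A *cell* is a vertex set $P$ with a *radius* $R\in\{2,4,8,\dots\}$ and a set $C\subseteq P$ of *centres*, such that every vertex of $P$ is within $R$ of a centre. The cell has a node of $T$, whose location is within $2^{10}KR$ of every vertex of $P$ in $H/M$.

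The *step* of the cell is $\Delta=\max\{1,\eta R\}$. A path in $P$ is *short* if it ends at its first vertex at distance $\Delta$ from its start. The *volume* $w(P)$ is $\Delta$ times the maximum weight of a packing of short paths.

A path of span $D\ge\Delta$ contains $\lfloor D/\Delta\rfloor$ consecutive short paths. So every packing in $P$ whose spans are at least $\Delta$ satisfies

$$\sum\text{weight}\times\text{span}\le2w(P). \tag{12}$$

Let $r\in\{\frac12,1,2,4,\dots\}$. A vertex $v\in Y$ is *$r$-active in $Y$* if there is a unit flow in $Y$ from $B(v,r)$ to the vertices at distance at least $2r$ from $v$. Such a flow can be truncated to lie in $B(v,2r)$, with spans at least $\max\{1,r\}$. Deleting vertices from $Y$ creates no active vertex.

A set $Y$ with no $r_0$-active vertex is *peeled* as follows. For $r=r_0/2,r_0/4,\dots,1/2$, repeat the next operation while some vertex $v$ is $r$-active in the current set $Y$. Since $v$ is not $2r$-active, a minimum cut gives a set $P$ with

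$$Y\cap B(v,2r)\subseteq P\subseteq Y\cap B(v,4r),$$

joined to $Y\setminus P$ by capacity less than 1. Remove $P$ from $Y$. Make it a cell of radius $R=4r$, with centre $v$ and a new node located at $v$. By (12),

$$R\le8w(P). \tag{13}$$

At the end, every remaining vertex is joined to the others by capacity less than 1. These vertices become leaves. Peeling separates the ends of no strong edge in $Y$.

The construction starts by peeling $V(H)$, with $r_0$ larger than the diameter. The resulting nodes and leaves are attached to a root, and these tree edges are idle. Every cell is then split recursively.

### 4.2. Splitting a Cell

A cell $P$ is split in five steps.

**1. Select guides.** Take a maximum packing $\phi$ of short paths. For a path $\gamma$ with start $a$, let $z_\gamma(t)$ be its first vertex at distance $t$ from $a$, for $t=0,\dots,\Delta$. An interval $I=[t,t']$ is *wild* if the subpath from $z_\gamma(t)$ to $z_\gamma(t')$ has diameter greater than $K|I|$ in $H$.

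Starting from $[0,\Delta]$, which is not wild, bisect every interval that is neither wild nor of length 1. The subpath of each final interval $I$ has diameter at most $2K|I|$.

The guide $o_\gamma$ is the set of vertices $z_\gamma(t)$ for which $t$ is an end of a final interval. Its *coordinate* is the function $\tau=\operatorname{dist}(a,\cdot)$. Any two of its points $z,z'$ satisfy

$$\operatorname{dist}(z,z')\le2K\,|\tau(z)-\tau(z')|. \tag{14}$$

Select each $o_\gamma$ independently with probability $1-e^{-\phi_\gamma/\theta}$. Also select every centre as a one-point guide with coordinate 0. For a selected guide $o$, put $D_o(v)=1+\operatorname{dist}(v,o)$. Let $h=\min_oD_o$. Then $h$ is 1-Lipschitz and $1\le h\le R+1$ on $P$.

**2. Smooth the distances.** Find lengths $\mu\ge0$ on the edges of $H[P]$ that minimize $\Phi=\sum_ex_e\mu_e$, subject to

$$\mu(\gamma)\ge\operatorname{dist}(a,a')-\eta h(a)-\eta h(a')\quad\text{for every path }\gamma\text{ in }P\text{ with ends }a,a'. \tag{15}$$

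For each function $\chi\in\{D_o,\tau_o\}$ define

$$\tilde\chi(v)=\min_{z\in P}\{\chi(z)+\eta h(z)+\operatorname{dist}_\mu(z,v)\},$$

where $\operatorname{dist}_\mu$ is taken in $H[P]$. Since $\chi$ is 1-Lipschitz, (15) gives $|\tilde\chi-\chi|\le\eta h$. Moreover, $\tilde\chi$ changes by at most $\mu_e$ along an edge $e$.

**3. Order and buy.** Give the guides independent uniform ranks in $[0,1]$. *Buy* each guide of rank at most $\varepsilon_0$. That is, add to $M$ paths that join its points to one another and to the location of the node of $P$. This takes $O(R)$ new edges per guide.

Merge the bought guides, if any, into one guide that comes first in the order. Its functions $D$ and $\tilde D$ are the minima of those of its members, and $\tau=\tilde\tau=0$. Now every guide satisfies (14) with distances taken in $H/M$.

**4. Form groups.** Choose $\beta\in[1,2)$ with $\log_2\beta$ uniformly distributed. A *level* is a number $\beta2^i$ with $i\in\mathbb Z$. Let $\ell_o(v)$ be the least level that is at least $\tilde D_o(v)$. Initially $P$ is a single group of level $4\beta R$, with the node of $P$.

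Process the guides in order of rank, drawing a uniform shift $\xi_o\in[0,1)$ for each. For guide $o$ and each current group of level $\ell$, do the following.

- The vertices with $\ell_o(v)<\ell$ leave the group. Sort them into *blocks* according to $\lfloor\tilde\tau_o(v)/\ell+\xi_o\rfloor$.
- Sort each block into new groups according to the pair $\big(\ell_o(v),\lfloor\tilde\tau_o(v)/\ell_o(v)+\xi_o\rfloor\big)$. The first entry is the level of the new group.
- Give each new group a node, located at the point of $o$ nearest to one of its members.
- Join the nodes of a block in a path, in order of the coordinates of their locations. Attach the first one to the node of the old group.

The guide nearest to $v$ has $\ell_o(v)<2(1+\eta)(R+1)<4R$, so every vertex leaves the initial group. The final level of $v$ lies in $[h(v)/2,\,3h(v)]$.

If $z$ is the point of $o$ nearest to $v$, then $\operatorname{dist}(v,z)\le2\ell_o(v)$ and $|\tilde\tau_o(v)-\tau_o(z)|\le3\ell_o(v)$. By (14), the members of a new group of level $\ell'$ are therefore within $15K\ell'$ of its node in $H/M$. Likewise, the path of a block has length at most $8K\ell$.

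**5. Finish each group.** Let $Y$ be a final group, of level $\ell$. If $\ell\le2^{10}K$, *dissolve* it by attaching all its vertices as leaves to its node.

Otherwise let $r$ be the power of two with $2^9r\le\ell<2^{10}r$. A *seed* is a vertex of $Y$ that is $r$-active in $Y$ or is incident with a strong edge leaving $Y$. In $H[Y]$, take a minimum cut between the vertices within $2r$ of a seed and the vertices at distance at least $6r$ from all seeds. Let $P'$ be the side containing the seeds. If there are no seeds, put $P'=\emptyset$.

A nonempty $P'$ becomes a cell of radius $16r$, with the node of $Y$. Its centres are a maximal set of seeds at mutual distance greater than $4r$. Peel $Y\setminus P'$ with $r_0=r$, and attach the resulting nodes and leaves to the node of $Y$.

This completes the split. The minimum cut in Step 5 contains no strong edge. Otherwise a maximum flow would send at least one unit through the end $v\notin P'$ of that edge. Each flow path has span at least $4r$, so one of its ends is at distance at least $2r$ from $v$. Then $v$ would be $r$-active, hence a seed, a contradiction.

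No strong edge leaves $Y$ from $Y\setminus P'$, and peeling separates none. Thus all tree edges that attach peeled cells or leaves are idle.

The cells created in Step 5 are the *children* of $P$. A child of radius $R'$ that comes from a group of level $\ell$ satisfies

$$R'\le\ell/32\le h(v)/8\le R/4\qquad\text{for each of its vertices }v. \tag{16}$$

The recursion therefore has logarithmic depth. The packings and the lengths $\mu$ are solutions of flow and shortest-path linear programs of polynomial size. So the construction runs in polynomial time.

### 4.3. Analysis

An edge of $H$ is *cut* when its ends are first placed in different groups, cells, or leaves. Every edge is cut exactly once. Its *scale* $\omega(e)$ is defined as follows.

- In Step 4, it is the old level if only one end leaves or if the ends enter different blocks. Otherwise it is the larger of the two new levels.
- In Step 5, it is $\ell$ if the edge is cut by dissolving or by the minimum cut.
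- In peeling, it is the radius of the cell being removed. It is 0 for edges between the final leaves.

Give idle tree edges length zero. The tree distance from the node of a group of level $\ell$ to any of its members is $O(\ell)$. Indeed, each move costs a constant times the current level, and the levels decrease geometrically, also from a cell to its children by (16). Likewise, the node of a cell is within tree distance $O(R)$ of its vertices.

If the ends of $e$ enter the same block but different groups, the coordinates of the two nodes differ by $O(\omega(e))$. By (14), so does their tree distance. In all cases, the ends of $e$ are at tree distance $O(\omega(e))$. Hence

$$\sum_{g\text{ not idle}}|g|\,x(\delta(W_g))=O\Big(\sum_ex_e\,\omega(e)\Big). \tag{17}$$

For a set $Y\subseteq P$, define $\omega(Y)$ by the rule of Step 4 at the moment when $Y$ is first divided. Thus $\omega(Y)$ is the old level unless all of $Y$ enters one block, and then it is the largest new level. Put $\omega(Y)=0$ if Step 4 does not divide $Y$.

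**Proposition 6.** *Condition on Steps 1 and 2. If each function $\tilde D_o$ and $\tilde\tau_o$ varies by at most $\zeta$ on $Y$, then $\mathbb E\,\omega(Y)\le5L\zeta$.*

**Proof.** Call $o$ a *record* if $\min_Y\tilde D_o$ is smaller than the corresponding minimum for every earlier guide. Only a record can divide $Y$ for the first time, since the vertices of an undivided set share their level.

Sort the original guides by $\min_Y\tilde D_o$. The $i$th one is an unbought record with probability at most $(1-\varepsilon_0)^i/i$. These terms sum to at most $\ln(1/\varepsilon_0)$. Including the merged guide, the expected number of records is at most $L$.

Fix the ranks and a record $o$. Suppose that $Y$ is divided because only some vertices leave, or because they get different levels within one block. Then $\omega(Y)/2$ is a level in the interval $[\min_Y\tilde D_o,\max_Y\tilde D_o)$. The expected sum of the levels in this interval is at most $\zeta/\ln2$. These cases contribute at most $3\zeta$.

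In the other cases, $Y$ is divided by one of the two roundings of $\tilde\tau_o$. Given $\beta$ and the earlier shifts, a rounding at level $\ell$ divides $Y$ with probability at most $\zeta/\ell$, and then $\omega(Y)=\ell$. Each rounding contributes at most $\zeta$. ∎

Let $\kappa$ be the total capacity of the edges cut while $P$ is split. Let $w'$ be the total volume of its children. By (13), the edges cut by peeling during this split satisfy

$$\sum_ex_e\,\omega(e)\le8w'. \tag{18}$$

Next consider a minimum cut of Step 5. By (15), each path in $Y$ between the two sets being separated has $\mu$-length at least $4r-4\eta\ell\ge3r$. The groups are disjoint, so the max-flow min-cut theorem gives

$$\sum_Yr\cdot(\text{capacity of the minimum cut of }Y)\le\Phi/3. \tag{19}$$

**Proposition 7.** *Conditionally on Steps 1 and 2, $\Phi\le68\,\mathbb E[\kappa+w']$.*

**Proof.** By duality, there is a packing in $P$ for which the weighted sum of the right-hand sides of (15) equals $\Phi$. Chop each of its paths into *segments*. A segment that starts at $a$ ends at the first vertex at distance $t=\lceil\eta h(a)/2\rceil$ from $a$.

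The leftover part of a path has span at most $\eta h(a')$, where $a'$ is the last vertex of the path. So the total $\Phi'$ of weight times span over all segments is at least $\Phi$. We bound $\Phi'$ by considering four kinds of segments.

*Segments with $t\ge2$ that are divided in Step 4.* Here $t\le\eta h(a)$, so the smoothed functions vary by at most $5\eta h(a)$ on the segment. If it is divided, its scale is at least $h(a)/2$. By Proposition 6, this has probability at most $50L\eta\le1/4$. These segments contribute at most $\Phi'/4$ in expectation.

*Other segments with $t\ge2$ that cross a minimum cut of Step 5.* Here $t\le\eta h(a)\le2\eta\ell\le r/2$. By (19), they contribute at most $\Phi/6\le\Phi'/4$.

*Segments inside one child.* By (16), their spans are at least the step of the child. By (12), they contribute at most $2w'$.

*The remaining segments.* Each is a single cut edge, or lies in a dissolved group, or lies in a peeled set. It consists of cut edges and of maximal subpaths inside peeled cells. Such a subpath, in a cell of radius $R'$, has span at most $2R'$. It is adjacent to an edge of the segment that was cut by peeling with scale at least $R'$. Each edge is adjacent to at most two such subpaths. By (18), these segments contribute at most $\kappa+32w'$.

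Thus $\Phi'\le\Phi'/2+\mathbb E[\kappa+34w']$. ∎

Apply Proposition 6 to each edge of $H[P]$ with $\zeta=\mu_e$. Together with (18), (19), and Proposition 7, this gives

$$\mathbb E\sum_{e\text{ cut in }P}x_e\,\omega(e)=O(L)\,\mathbb E[\kappa+w']. \tag{74a}$$

The next statement is the reason for using guides. Define the *size* of a cell as $R|C|$, and let $n'$ be the total size of the children of $P$.

**Proposition 8.** $w(P)\le\mathbb E\big[w'/4+2\kappa+5\theta n'\big]$.

**Proof.** Give weight $\phi_\gamma$ to each pair $(\gamma,t)$ with $1\le t\le\Delta$. The total weight is $w(P)$. For such a pair, let $z=z_\gamma(t)$, and let $I$ be the final interval containing $[t-1,t]$. Then $\operatorname{dist}(z,o_\gamma)\le2K|I|$. Call the pair *near* if $h(z)\le16K|I|$, and *far* otherwise.

Call a vertex $z$ *unlucky* if the paths $\gamma$ with $\operatorname{dist}(z,o_\gamma)<h(z)-1$ have total weight at least $\theta$. Sort the paths by the distance of their guides from $z$, and take the shortest initial list of weight at least $\theta$. If $z$ is unlucky, no guide of that list was selected. So $z$ is unlucky with probability at most $1/e$.

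Every pair falls in one of the following four cases.

*(a) The vertex $z$ is unlucky.* These pairs have expected weight at most $w(P)/e$.

*(b) The pair is near and $I$ is wild.* The subpath of $I$ contains two vertices at distance greater than $K|I|$, both with $h\le18K|I|$. By (15), its $\mu$-length is at least $K|I|/2$. The subpaths of the final intervals of $\gamma$ are edge-disjoint. So these pairs have weight at most $2\Phi/K$.

*(c) The vertex $z$ becomes a leaf during this split.* Then the edge of $\gamma$ that enters $z$ is cut, so these pairs have weight at most $\kappa$. This case includes all near pairs with $I$ not wild. For them $|I|=1$, the final level of $z$ is at most $48K$, and its group is dissolved.

*(d) The pair is far, and $z$ is not unlucky and lies in a child.* Fix a centre $v$ of a child of radius $R'$. Consider the pairs of this case whose vertices lie in that child and in $B(v,R')$. Let $z$ be the vertex of one of them, and let $(\gamma',t')$ be any of them, with vertex $z'$.

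By (16), $\operatorname{dist}(z,z')\le h(z)/4$. Since $(\gamma',t')$ is far,

$$\operatorname{dist}(z,o_{\gamma'})\le\frac{h(z)}4+\frac{h(z')}8\le\frac{13}{32}h(z)<h(z)-1.$$

As $z$ is not unlucky, the paths $\gamma'$ involved have total weight less than $\theta$. Each occurs with at most $2R'+1$ values of $t'$, because $t'$ is the distance of $z'$ from the start of $\gamma'$. Summing over the centres, the pairs of this case have weight at most $3\theta n'$.

Altogether,

$$(1-1/e)\,w(P)\le\mathbb E[2\Phi/K+\kappa+3\theta n'].$$

The claim follows from Proposition 7 and $K=2^{11}$. ∎

**Proof of Proposition 5.** Let $\mathcal W$ and $\mathcal N$ be the expected total volume and the expected total size of all cells. Let $\Omega=\mathbb E\sum_ex_e\omega(e)$. These quantities are finite, since the depth is bounded. The values $\kappa$ of all cells sum to at most $X$.

Sum Proposition 8 and (74a) over the cells, using (13) for the initial peeling. For an absolute constant $C_1$ we obtain

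$$\mathcal W\le\mathcal W/4+2X+5\theta\mathcal N,\qquad\Omega\le C_1L(X+\mathcal W). \tag{20}$$

We now bound the sizes. A peeled cell has size at most $8w(P)$. In a cell $P'$ of radius $16r$ made in Step 5, the $r$-active centres have unit flows in disjoint balls, and these flows lie in $P'$. By (12), such centres account for size at most $32w(P')$.

Every other centre is an end of a strong edge $e$ that has already been cut, necessarily in Step 4. All later cells containing that end have radius at most $\omega(e)$, and these radii decrease geometrically by (16). So $e$ accounts for size at most $4\omega(e)\le4x_e\omega(e)$. Hence

$$\mathcal N\le32\mathcal W+4\Omega. \tag{21}$$

Choose $\theta=\Theta(1/L)$ so that $5\theta(32+4C_1L)\le1/4$. Then (20) and (21) give $\mathcal W\le\mathcal W/2+3X$. Therefore $\mathcal W\le6X$, and both $\Omega$ and $\mathcal N$ are $O(LX)$.

A cell has at most $|C|+w(P)/(\Delta\theta)$ guides in expectation. Each is bought with probability $\varepsilon_0$ and then adds $O(R)$ edges to $M$. Since $R/\Delta\le1/\eta$,

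$$\mathbb E|M|=O(\varepsilon_0)\Big(\mathcal N+\frac{\mathcal W}{\eta\theta}\Big)=O(\varepsilon_0L^2X).$$

Take $\varepsilon_0$ to be a sufficiently small constant times $\varepsilon^2$. Then $\mathbb E|M|\le\varepsilon X$ and $L=O(\log(1/\varepsilon))$. The bound on the tree follows from (17). ∎

## 5. CONCLUDING REMARKS

We have studied single-path VPN provisioning on undirected, uncapacitated networks with linear costs, when the demands range between zero and their peak values and are tied by constraints of rank $m$. The worst-case integrality gap of the strengthened compact formulation is $\Theta(\log m)$, and the upper bound is attained by a randomized polynomial-time algorithm. Arbitrarily many peak values thus affect the guarantee by a constant factor only.

The result has limits. The bound is a worst case over all polytopes of a given rank, and it does not recover the constant ratios known for the hose model. Proposition 3 concerns the relaxations and is not a hardness result. Its matrix is not 0–1. Positive lower bounds on the demands are covered only under the condition stated in Section 2.3. Our constants are large, and we report no computational experiments.

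A natural next question is whether the hose bounds also come for free when the further constraints involve only the aggregate traffic between a few groups of terminals.

## REFERENCES

[1] A. Altın, E. Amaldi, P. Belotti, and M.Ç. Pınar, Provisioning virtual private networks under traffic uncertainty, Networks 49 (2007), 100–115.

[2] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, J Comput Syst Sci 74 (2008), 97–114.

[3] S. Barman, S. Chawla, and S. Umboh, "Network design with coverage costs," Proc APPROX, 2014; arXiv:1304.3868.

[4] M. Bateni, M. Hajiaghayi, and D. Marx, Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth, J ACM 58 (2011), article 21.

[5] W. Ben-Ameur and H. Kerivin, Routing of uncertain traffic demands, Optim Eng 6 (2005), 283–313.

[6] D. Bertsimas and M. Sim, The price of robustness, Oper Res 52 (2004), 35–53.

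[7] G. Calinescu, H. Karloff, and Y. Rabani, Approximation algorithms for the 0-extension problem, SIAM J Comput 34 (2005), 358–372.

[8] J. Fakcharoenphol, S. Rao, and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J Comput Syst Sci 69 (2004), 485–497.

[9] L. Fleischer, J. Könemann, S. Leonardi, and G. Schäfer, Strict cost sharing schemes for Steiner forest, SIAM J Comput 39 (2010), 3616–3632.

[10] I. Gholami and M. Hajiaghayi, Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap, arXiv:2611.06894, 2026.

[11] M.X. Goemans and D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J Comput 24 (1995), 296–317.

[12] N. Goyal, N. Olver, and F.B. Shepherd, Dynamic vs. oblivious routing in network design, Algorithmica 61 (2011), 389–401.

[13] N. Goyal, N. Olver, and F.B. Shepherd, The VPN conjecture is true, J ACM 60 (2013), article 17.

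[14] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden, Approximation via cost sharing: Simpler and better approximation algorithms for network design, J ACM 54 (2007), article 11.

[15] S. Hoory, N. Linial, and A. Wigderson, Expander graphs and their applications, Bull Am Math Soc 43 (2006), 439–561.

[16] P.W. Jones, Lipschitz and bi-Lipschitz functions, Rev Mat Iberoam 4 (1988), 115–121.

[17] A. Kumar, A. Gupta, and T. Roughgarden, "A constant-factor approximation algorithm for the multicommodity rent-or-buy problem," Proc IEEE FOCS, 2002, pp. 333–342.

[18] J.R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions, Invent Math 160 (2005), 59–95.

[19] N. Olver and F.B. Shepherd, Approximability of robust network design, Math Oper Res 39 (2014), 561–572.
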